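# Sharp Packing Numbers of Kernel Machines *via* the Gaussian Mass of Separated Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many functions of a kernel machine can be told apart on a sample of $m$ points, given an ellipsoid that contains the image of the feature map. We prove an upper bound in terms of the axes of the ellipsoid, valid for all values of the parameters. It is asymptotically exact, constant included, for arbitrary axes, provided $m$ is superpolynomial in the logarithm of the number of functions and subexponential in an effective dimension. For kernels bounded by one, at most $O(m^{1/\epsilon^2})$ functions of unit norm can be pairwise $\epsilon$-separated. This exponent is attained whenever $2/\epsilon^2$ is an integer, and it is a quarter of the one given by the standard argument. The main tool is an inequality for Gaussian sums that was known for lattices and is proved here for arbitrary point sets.

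**Index terms:** $\epsilon$-capacity, packing numbers, support vector machines, entropy numbers, lattices.

## 1 Introduction

Williamson, Smola and Schölkopf [17] picture a support vector (SV) machine as a communication channel. A weight vector is sent, the kernel turns it into a function, and the receiver reads that function at $m$ points. The complexity of the machine is the number of messages the receiver can distinguish at resolution $\epsilon$.

They estimate this number through coverings. The image of the feature map is enclosed in an ellipsoid, described by a diagonal *scaling operator* $A$ with entries $a_1\ge a_2\ge\cdots$. The entropy numbers of $A$ are then multiplied by those in Maurey's theorem. Each step loses a constant, which matters because these constants end up in the exponent of the number of messages.

**The question.** We ask for the capacity of the channel itself. If all we know about a kernel is its scaling operator, how far apart can a given number of its functions be on $m$ points? One might expect no exact answer, since for a very large sample the question contains the sphere packing problem.

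**The answer.** Over a wide range of sample sizes there is one. The largest possible separation of $2n$ functions of norm at most one is

$$(1+o(1))\ \sup_{j\in\mathbb N}\ \sqrt{\frac{2e\ln m}{j}}\ \Big(\frac{a_1a_2\cdots a_j}{n}\Big)^{1/j}. \tag{1}$$

This holds uniformly in $A$ when $m\to\infty$ and $\ln\ln 2n\ll\ln m\ll j$, where $j$ is the maximizing index. With $\ln 12m$ in place of $\ln m$, the upper bound holds with no error term and no restriction.

The same method settles the growth in $m$ at fixed resolution. If $k(x,x)\le1$ and $D=1/\epsilon^2$, the number of $\epsilon$-separated functions is at most

$$e\,(D+1)\,(2m)^{D}. \tag{2}$$

When $2D$ is an integer, this is attained up to a factor independent of $m$.

### 1.1 Outline of the paper

Section 2 fixes notation, and Section 3 describes the method and its antecedents. The inequality for Gaussian sums is proved in Section 4 and applied to kernel machines in Section 5. Section 6 constructs matching packings and gives the precise form of (1) as Theorem 11. Section 7 evaluates the formula for two rates of decay, and Section 8 records what remains open.

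## 2 Definitions and Notation

We write $U$ for the closed unit ball of $\ell_2$. A kernel on a set $\mathcal X$ is a function $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ with $\Phi:\mathcal X\to\ell_2$. Its *SV class* is

$$\mathcal F:=\{f_w=\langle w,\Phi(\cdot)\rangle : w\in U\}.$$

Any other bound on $\|w\|$ merely rescales $\epsilon$.

Throughout, $A$ is a diagonal operator on $\ell_2$ with entries $a_1\ge a_2\ge\dots\ge0$ and $a_1>0$. We put $a_0:=\infty$. We call $A$ a *scaling operator for $k$* if $\Phi(\mathcal X)\subseteq A(U)$. (The factor $R_A$ of [17] is absorbed in the entries.) The kernel with $\mathcal X=U$ and $\Phi(u)=Au$ is denoted by $k_A$.

The *packing number* $\mathcal M^m(\epsilon,\mathcal F)$ is the largest $N$ for which there are $f_1,\dots,f_N\in\mathcal F$ and $x_1,\dots,x_m\in\mathcal X$ with

$$\max_i|f_l(x_i)-f_{l'}(x_i)|\ge\epsilon\quad\text{for all } l\ne l'.$$

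Its logarithm is the $\epsilon$-capacity [10] on the worst sample.

We also use a version without a sample size. For $0<\tau\le1$, a finite family of functions is *$(\epsilon,\tau)$-separated* if there is a probability measure $P$ on $\mathcal X$ such that

$$P\{x:|f(x)-f'(x)|\ge\epsilon\}\ge\tau$$

for any two distinct members $f,f'$. Only finitely many events are involved, so $P$ may be taken to have finite support.

Let $\delta_N^m(A)$ be the supremum of those $\epsilon$ for which some kernel with scaling operator $A$ has $\mathcal M^m(\epsilon,\mathcal F)\ge N$. Define $\delta_N(A;\tau)$ in the same way, using $(\epsilon,\tau)$-separated families of size $N$. Taking $P$ to be the empirical measure gives

$$\delta^m_N(A)\le\delta_N(A;1/m). \tag{3}$$

Finally, for $n\in\mathbb N$ set

$$\Gamma_n(A):=\sup_{j\in\mathbb N}\ \sqrt{\frac ej}\ n^{-1/j}(a_1a_2\cdots a_j)^{1/j}. \tag{4}$$

The terms tend to zero, so the supremum is attained. The largest maximizing index is the *effective dimension* $j_n(A)$.

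## 3 Packing without Covering

A packing at distance $\epsilon$ is usually bounded either by a covering at radius $\epsilon/2$ or by measuring disjoint balls of that radius. Both arguments halve the distance, and since the capacity of the unit ball grows like $\epsilon^{-2}$, this is expensive.

We keep the pairs intact. Each point of the packing receives a weight depending on its position relative to a random centre. The weight function and the law of the centre are adapted to the packing by a variational problem. At the optimum, the difference of two points drawn with these weights is subgaussian. It is therefore unlikely to be large at any of the $m$ sample points, so the two points must often coincide. This limits the size of the packing.

We now turn to earlier work. Formula (4) differs by the factor $\sqrt{e/j}$ from the estimate of Gordon, König and Schütt [7] for diagonal operators. That estimate is combined with the Maurey–Carl theorem [5] in [17]. The choice of $A$ was studied further in [8], and explicit constants in Maurey's theorem were derived in [18]. More recent work includes spectral bounds for kernel classes [16] and precise asymptotics for ellipsoids in sequence space norms [1].

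For bounded kernels, Zhang [19] proved a covering bound that grows like $m^{36/\epsilon^2}$. Attias and Kontorovich [2] give log covering numbers of order $\epsilon^{-2}\ln(m\epsilon^2)$, with an unspecified constant. The Gaussian shift proof of the dual Sudakov inequality [13, 11] yields $\mathcal M^m\le 2(4m)^{4/\epsilon^2}$. We know of no smaller packing exponent in the literature. Bounds for $(\epsilon,\tau)$-separated families are analogous to Haussler's packing lemma for VC classes [9].

Several ideas in our proofs are borrowed. When the point set is a lattice, Theorem 1 follows from Banaszczyk's argument [3] that the discrete Gaussian is subgaussian, which relies on the group structure. Replacing disjoint balls by a weight function whose translates have a bounded sum is Blichfeldt's method [4]. Our optimality condition is of the kind familiar for mixing distributions [12]. The lower bound uses random lattices as in Gaussian channel coding [14], concatenated [6] with a greedy outer code.

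## 4 The Gaussian Mass of a Separated Set

**Theorem 1 (Gaussian mass)** *Let $W$ be a finite subset of a real Hilbert space $H$. Let $\theta_1,\dots,\theta_q\in H$ and $p_1,\dots,p_q\ge0$, with $\eta:=\sum_ip_i<1$. Suppose that*

$$\sum_{i}p_i\,e^{\langle\theta_i,\,v-v'\rangle-\|\theta_i\|^2/2}\ge1\quad\text{for all distinct } v,v'\in W. \tag{5}$$

*Then for every $c\in H$,*

$$\sum_{v\in W}e^{-\|v-c\|^2/2}\le\frac1{1-\eta}. \tag{6}$$

**Proof** We may assume that $W\neq\emptyset$, $c=0$ and $H=\mathbb R^d$. Multiplying the $p_i$ by a factor slightly larger than one makes (5) strict, and it then survives small perturbations of $W$ and the $\theta_i$. By continuity it suffices to treat vectors with rational coordinates. Choose a grid $G=h\mathbb Z^d$ containing all the points $v/2$ and $\theta_i/2$. Sums over $y$ and $z$ below run over $G$.

Let $\gamma(z):=Ce^{-\|z\|^2}$, normalized so that $\sum_z\gamma(z)^2=1$. Completing squares gives

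$$\gamma(y)\gamma(v-y)=e^{-\|v\|^2/2}\,\gamma(y-v/2)^2, \tag{7}$$

$$\gamma(z)^2e^{2\langle\theta,z\rangle}=e^{\|\theta\|^2/2}\,\gamma(z-\theta/2)^2. \tag{8}$$

*Step 1: the weight function.* For summable $\nu:G\to[0,\infty)$ define

$$g_\nu(z):=\sum_{v\in W}\nu(v-z),\qquad J(\nu):=\sum_z\gamma(z)\sqrt{g_\nu(z)}.$$

The set of $\nu$ with $\sum_y\nu(y)\le1$ is compact under pointwise convergence. On this set $J(\cdot)$ is continuous, because $g_\nu\le1$ and $\gamma$ is summable. Fix a maximizer $\nu$, and write $g:=g_\nu$ and $J:=J(\nu)$. Then $0<J<\infty$. Since $J(\cdot)$ is homogeneous of degree $1/2$, the total mass of $\nu$ is one.

Add mass $t>0$ to $\nu$ at any $y\in G$. By homogeneity and maximality, the new value is at most $\sqrt{1+t}\,J$. Hence

$$\sum_{v\in W}\gamma(v-y)\Big(\sqrt{g(v-y)+t}-\sqrt{g(v-y)}\Big)\le\frac{tJ}2 .$$

Divide by $t$ and let $t\to0$. As $y$ is arbitrary, $g$ is positive on all of $G$, and the function $\chi:=\gamma/\sqrt g$ satisfies

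$$F(y):=\sum_{v\in W}\chi(v-y)\le J\quad\text{for all } y\in G. \tag{9}$$

By the definition of $\chi$,

$$\sum_z\chi(z)g(z)=\sum_z\frac{\gamma(z)^2}{\chi(z)}=J,\qquad\chi^2g=\gamma^2. \tag{10}$$

By the definition of $g$, every $\varphi\ge0$ satisfies

$$\sum_y\nu(y)\sum_{v\in W}\varphi(v-y)=\sum_z\varphi(z)g(z). \tag{11}$$

*Step 2: the mass is at most $J^2$.* The inequality of arithmetic and geometric means gives

$$\gamma(y)\gamma(v-y)\le\frac12\,\gamma(y)^2\frac{\chi(v-y)}{\chi(y)}+\frac12\,\gamma(v-y)^2\frac{\chi(y)}{\chi(v-y)} .$$

Sum over $y$. By (7) the left side sums to $e^{-\|v\|^2/2}$. The two terms on the right have equal sums, by the substitution $y\mapsto v-y$. Summing also over $v$ and using (9) and (10), we obtain

$$\sum_{v\in W}e^{-\|v\|^2/2}\le\sum_y\frac{\gamma(y)^2}{\chi(y)}F(y)\le J^2. \tag{12}$$

*Step 3: exponential moments.* For $\theta\in2G$ let

$$F_\theta(y):=\sum_{v\in W}\chi(v-y)e^{\langle\theta,v-y\rangle}.$$

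By the Cauchy–Schwarz inequality,

$$F_\theta(y)^2\le F(y+\theta/2)\sum_{v\in W}\frac{\chi(v-y)^2e^{2\langle\theta,v-y\rangle}}{\chi(v-y-\theta/2)} .$$

The first factor is at most $J$ by (9). Averaging over $y$ and using (11), (10) and (8), we get

$$\sum_y\nu(y)F_\theta(y)^2\le J\sum_z\frac{\gamma(z)^2e^{2\langle\theta,z\rangle}}{\chi(z-\theta/2)}=J^2e^{\|\theta\|^2/2}. \tag{13}$$

*Step 4: counting pairs.* By (11) and (10), $\sum_y\nu(y)F(y)=J$. Therefore $J^2\le\sum_y\nu(y)F(y)^2$.

Expand $F(y)^2$ as a sum over pairs $(v,v')$. After averaging over $y$, the pairs with $v=v'$ contribute $\sum_z\chi(z)^2g(z)=1$. Multiply every other term by the left side of (5), which can only increase it. This gives

$$J^2\le1+\sum_ip_ie^{-\|\theta_i\|^2/2}\sum_y\nu(y)F_{\theta_i}(y)F_{-\theta_i}(y).$$

By Cauchy–Schwarz and (13), the inner sum is at most $J^2e^{\|\theta_i\|^2/2}$. Thus $J^2\le1+\eta J^2$, and (6) follows from (12). ∎

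The bound is exact to first order in $\eta$. Let $W=\{0,\pm te_1,\dots,\pm te_d\}$, and take as the $\theta_i$ the nonzero points of $W$, each with weight $e^{-t^2/2}$. Then (5) holds, and the mass at $c=0$ is $1+\eta$.

## 5 Packing Numbers for Kernel Machines

### 5.1 Scaling Operators

The sample points will supply the vectors $\theta_i$. The shape of the ellipsoid enters when we average over the centre $c$.

**Theorem 2 (Packing bound for SV classes)** *Let $A$ be a scaling operator for $k$, and suppose $\mathcal F$ contains $N$ functions that are $(\epsilon,\tau)$-separated. Let $0<\eta<1$ and*

$$s:=\frac1\epsilon\sqrt{2\ln\frac2{\eta\tau}} .$$

*Then for every integer $j\ge0$ and every $t>0$ with $s^2a_{j+1}^2\le t\le s^2a_j^2$,*

$$N\le\frac{e^{t/2}}{1-\eta}\prod_{i=1}^j\frac{sa_i}{\sqrt t}. \tag{14}$$

**Proof** Write $\Phi(x)=Au_x$ with $u_x\in U$, and put $L:=\ln(2/(\eta\tau))$. To each of the $N$ functions $f_w$ associate the vector $v=sAw$, so that $sf_w(x)=\langle v,u_x\rangle$. These vectors are distinct, and they form the set $W$.

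Let $P$ be a finitely supported measure that witnesses the separation. For each $x$ in its support take the two vectors $\theta=\pm\sqrt{2L}\,u_x$, each with weight $\eta P\{x\}/2$. The weights sum to $\eta$, and $\|\theta\|^2/2\le L$.

If two of the functions differ by at least $\epsilon$ at $x$, then for one of the two signs

$$\langle\theta,v-v'\rangle\ge\sqrt{2L}\,s\epsilon=2L.$$

The left side of (5) is therefore at least $\frac12\eta\tau e^{L}=1$, and (6) holds for every $c$.

For $i\le j$ put $\beta_i:=t/(sa_i)^2\le1$. Let $c_1,\dots,c_j$ be independent centred Gaussian variables with variances $1/\beta_i-1$, and let $c_i=0$ for $i>j$. For $i\le j$ we have

$$\mathbf E\,e^{-(v_i-c_i)^2/2}=\sqrt{\beta_i}\,e^{-\beta_iv_i^2/2}.$$

Consequently

$$\mathbf E\,e^{-\|v-c\|^2/2}=\Big(\prod_{i\le j}\sqrt{\beta_i}\Big)\exp\Big(-\frac t2\sum_{i\le j}w_i^2-\frac12\sum_{i>j}s^2a_i^2w_i^2\Big)\ge e^{-t/2}\prod_{i\le j}\sqrt{\beta_i}.$$

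Taking expectations in (6) proves (14). ∎

**Corollary 3 (Separation of $2n$ functions)** *For all $A$, $n$, $m$ and $\tau$,*

$$\delta_{2n}(A;\tau)\le\sqrt{2\ln(12/\tau)}\ \Gamma_n(A),\qquad\delta^m_{2n}(A)\le\sqrt{2\ln12m}\ \Gamma_n(A). \tag{15}$$

**Proof** Apply Theorem 2 with $N=2n$ and $\eta=1/6$. Let $j\ge0$ be the largest integer with $s^2a_j^2\ge j$, and let $t:=\max(j,s^2a_{j+1}^2)$. This choice is admissible, and $j\le t<j+1$.

Note that $\frac65\sqrt e<2$. If $j=0$, then (14) would give $2n<2$. So $j\ge1$, and (14) gives

$$n\le(e/j)^{j/2}s^ja_1\cdots a_j.$$

Hence $1/s\le\Gamma_n(A)$, which is the first inequality. The second follows from (3). ∎

A maximal separated set is a cover. The second bound in (15) therefore also holds for the entropy number $\epsilon_{2n}$ of the evaluation operator $w\mapsto(f_w(x_i))_{i\le m}$, the quantity estimated in [17, Theorem 10].

### 5.2 Bounded Kernels

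**Theorem 4 (Growth exponent)** *Let $D=1/\epsilon^2$. Every kernel with $k(x,x)\le1$ satisfies*

$$\mathcal M^m(\epsilon,\mathcal F)\le e\,(D+1)\,(2m)^D .$$

*If $q:=\lfloor2D\rfloor\ge1$, the linear kernel on $U$ satisfies*

$$\mathcal M^m(\epsilon,\mathcal F)\ge\binom{\lfloor\sqrt{2m}\rfloor}{q}=(1+o(1))\frac{(2m)^{q/2}}{q!}\qquad(m\to\infty).$$

*In particular, the worst case is of exact order $m^{1/\epsilon^2}$ whenever $2/\epsilon^2\in\mathbb N$.*

**Proof** The identity is a scaling operator. Theorem 2 with $\tau=1/m$, $j=0$ and $t=s^2$ gives $N\le(2m/\eta)^D/(1-\eta)$. Choosing $\eta=D/(D+1)$ proves the upper bound.

For the lower bound let $b=\lfloor\sqrt{2m}\rfloor$. Take as the sample the $\binom b2\le m$ unit vectors $(e_i-e_{i'})/\sqrt2$ with $i<i'\le b$. Take the weight vectors

$$w_S=q^{-1/2}\sum_{i\in S}e_i,\qquad S\subseteq\{1,\dots,b\},\ |S|=q.$$

If $S\ne S'$, pick one index in $S\setminus S'$ and one in $S'\setminus S$. At the corresponding sample point the two functions differ by $\sqrt{2/q}\ge\epsilon$. ∎

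**Example 5 (Convolution kernels)** Suppose $k(x,y)=k(x-y)$ on $\mathbb R^d$, with $k(0)=1$ and $k$ vanishing at infinity. The Gaussian kernel is an instance. Let $q$ be a positive integer with $q<D$, and choose $\epsilon<\beta<q^{-1/2}$. If $x_1,\dots,x_m$ are far enough apart, the $\binom mq$ functions $\beta\sum_{i\in S}k(x_i,\cdot)$ with $|S|=q$ lie in $\mathcal F$ and are $\epsilon$-separated. So for every such kernel the growth exponent lies between $D-1$ and $D$.

### 5.3 Mercer Kernels

In the setting of [17], the operator $A$ can be eliminated in favour of the eigenvalues. Uniform boundedness of the eigenfunctions is an assumption here, since it does not hold for every Mercer kernel [20].

**Corollary 6 (Spectral bound)** *Let $\Phi(x)=(\sqrt{\lambda_i}\psi_i(x))_i$, where $(\lambda_i)_i$ is nonincreasing, summable and not identically zero. Suppose $|\psi_i(x)|\le C_k$ for all $i$ and $x$, and put $\mu:=\epsilon^2/(2C_k^2\ln4m)$. Then*

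$$\ln\mathcal M^m(\epsilon,\mathcal F)\le\ln2+\frac12\sum_{\lambda_i>\mu}\Big(1+\ln\frac{\lambda_i}\mu\Big)+\frac12\sum_{\lambda_i\le\mu}\frac{\lambda_i}\mu .$$

**Proof** Set $t:=\sum_i\min(1,\lambda_i/\mu)$ and $a_i^2:=C_k^2\,t\max(\lambda_i,\mu)$. Then $\sum_i\lambda_i\psi_i(x)^2/a_i^2\le1$, so $A$ is a scaling operator. For $\eta=1/2$ and $\tau=1/m$ we have $s^2a_i^2=t\max(\lambda_i/\mu,1)$. Apply Theorem 2 with $j$ equal to the number of eigenvalues exceeding $\mu$. ∎

## 6 Matching Lower Bounds

Integrating (6) over $c\in\mathbb R^j$ indicates the density we must reach, namely $(2\pi)^{-j/2}$ points per unit volume. Uniformly random sample points detect differences of length about $\sqrt j$, and a greedy packing at that distance is only guaranteed a density of about $(2\pi e)^{-j/2}$. To gain the missing factor, we build the sample points out of the differences they are meant to detect.

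### 6.1 Product Lattices

We use Siegel's mean value theorem [15]. For $d\ge2$ and $V>0$, there is a probability measure on the lattices $\Lambda\subset\mathbb R^d$ of covolume $V$ such that

$$\mathbf E\sum_{\lambda\in\Lambda\setminus\{0\}}\varphi(\lambda)=\frac1V\int_{\mathbb R^d}\varphi$$

for every continuous $\varphi$ of compact support. By monotone convergence, this extends to every continuous $\varphi\ge0$.

**Lemma 7** *For $d\ge2$ and $0<\xi\le1/2$ there is a lattice $\Lambda\subset\mathbb R^d$ of covolume $(2\pi)^{d/2}/\xi$ such that*

$$\sum_{\lambda\in\Lambda\setminus\{0\}}e^{-\|\lambda\|^2/2}\le\xi\qquad\text{and}\qquad\sum_{\lambda\in\Lambda}e^{-\xi\|\lambda\|^2/2}\le2\,\xi^{-d/2}. \tag{16}$$

*Every nonzero $\lambda\in\Lambda$ has $\|\lambda\|^2\ge1$.*

**Proof** The first sum has mean $\xi$, so some lattice satisfies the first inequality. Its nonzero vectors have $\|\lambda\|^2\ge2\ln(1/\xi)\ge1$. By Poisson summation,

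$$t^{d/2}\sum_{\lambda\in\Lambda}e^{-t\|\lambda\|^2/2}=\xi\sum_{\lambda^*\in\Lambda^*}e^{-2\pi^2\|\lambda^*\|^2/t},$$

where $\Lambda^*$ is the dual lattice. The right side increases with $t$. Comparing $t=\xi$ with $t=1$ gives the second inequality. ∎

Fix $0<\xi\le1/2$ and integers $j\ge r\ge2$. Split the coordinates of $\mathbb R^j$ into $B=\lfloor j/r\rfloor$ blocks, each of size between $r$ and $2r$. Then $j/(2r)\le B\le j/r$. In block $b$ take a lattice $\Lambda_b$ from Lemma 7, and from now on let

$$\Lambda:=\Lambda_1\times\dots\times\Lambda_B,\qquad Q:=16r/\xi .$$

The covolume of $\Lambda$ is $(2\pi)^{j/2}\xi^{-B}$.

For $z=(z_1,\dots,z_B)\in\Lambda$, call block $b$ *useful* if $0<\|z_b\|^2\le Q$. We say that $z$ is

- *long* if $\|z\|^2\ge8j$;
- *spread* if it has at least $2\xi B$ useful blocks;
- *bad* if it is neither long nor spread.

The set of bad vectors is symmetric and contains $0$.

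**Lemma 8 (Few bad vectors)** *There are at most $4^Be^{4\xi j}\xi^{-3\xi j}$ bad vectors.*

**Proof** A bad vector has at most $8j/Q\le\xi B$ blocks of squared norm exceeding $Q$. It therefore has at most $3\xi B$ nonzero blocks, and these involve at most $6\xi j$ coordinates.

There are at most $2^B$ choices for the set of nonzero blocks. For each choice, (16) bounds the sum of $e^{-\xi\|z\|^2/2}$ over the vectors supported there by $2^B\xi^{-3\xi j}$. Each bad vector contributes at least $e^{-4\xi j}$ to one of these sums. ∎

**Lemma 9 (Matched directions)** *Let $T>0$ with $T+1\le\xi B$. There is a random unit vector $u\in\mathbb R^j$ such that every $z\in\Lambda$ which is not bad satisfies*

$$\Pr\{|\langle u,z\rangle|\ge\sqrt T\}\ge\tfrac12e^{-(T+Q)/2}.$$

**Proof** We construct one random unit vector for spread $z$ and another for long $z$. Each will succeed with probability at least $e^{-(T+Q)/2}$, and $u$ is chosen between them by a fair coin.

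*Spread vectors.* Start from $\theta=0$ and repeat the following step while $\|\theta\|^2<T$. Choose a block $b$ uniformly among those not yet chosen, and fill it with a vector $\lambda\in\Lambda_b\setminus\{0\}$ drawn with probability proportional to $e^{-\|\lambda\|^2/2}$. Each step increases $\|\theta\|^2$ by at least one, so there are at most $T+1\le\xi B$ steps. Output $\theta/\|\theta\|$.

Fix a spread vector $z$. Call a step a *hit* if its block $b$ is useful for $z$ and $\lambda=z_b$. Let $M$ equal $e^{\|\theta\|^2/2}$ as long as every step has been a hit, and $0$ afterwards. Initially $M=1$.

Before any step, at least $\xi B$ useful blocks are still available. Each is chosen with probability at least $1/B$. By (16), it is then filled with $z_b$ with probability at least $\xi^{-1}e^{-\|z_b\|^2/2}$, in which case $M$ is multiplied by $e^{\|z_b\|^2/2}$. The conditional expectation of the factor by which $M$ changes is thus at least

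$$\xi B\cdot\frac1B\cdot\frac1\xi=1.$$

So the final value of $M$ has expectation at least one.

If all steps are hits, then $T\le\|\theta\|^2\le T+Q$. This event therefore has probability at least $e^{-(T+Q)/2}$. On it $\langle\theta,z\rangle=\|\theta\|^2$, so $\langle\theta/\|\theta\|,z\rangle\ge\sqrt T$.

*Long vectors.* Use a uniformly distributed unit vector. Its squared inner product with $z$ has the law of

$$\frac{\|z\|^2Z_1^2}{Z_1^2+\dots+Z_j^2},$$

where the $Z_i$ are independent standard Gaussian variables. Since $\|z\|^2\ge8j$ and $T\le j$, this is at least $T$ whenever $Z_1^2\ge T/2$ and $Z_2^2+\dots+Z_j^2\le2j$.

These two events are independent, and the second has probability at least $1/2$ by Markov's inequality. For the first, note that for $x\ge0$,

$$\Pr\{|Z_1|\ge x\}\ge\sqrt{2/\pi}\,e^{-(x+1)^2/2}\ge\sqrt{2/\pi}\,e^{-x^2-1}.$$

Both events thus occur with probability at least $e^{-2-T/2}\ge e^{-(T+Q)/2}$. ∎

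### 6.2 The Capacity

**Proposition 10 (Lower bound)** *For every $0<\kappa<1$ there is a $K\ge1$ with the following property. If $K\le\ln(1/\tau)\le j/K$, then for all $A$ and $n$,*

$$\delta_{2n}(A;\tau)\ge(1-\kappa)\sqrt{2\ln(1/\tau)}\ \sqrt{\frac ej}\ n^{-1/j}(a_1\cdots a_j)^{1/j}.$$

*The bound is achieved by the kernel $k_A$.*

**Proof** We may assume $a_j>0$. First choose $\xi\le1/2$ with $4\xi+3\xi\ln(1/\xi)\le\kappa/6$. Then choose $r\ge2$ with $r^{-1}\ln(4/\xi)\le\kappa/6$. This fixes $Q$. Put

$$L:=\ln(1/\tau),\qquad T:=2L-Q-2\ln2,$$

so that the probability bound in Lemma 9 equals $\tau$. If $K$ is large enough in terms of $\kappa$, the hypothesis $K\le L\le j/K$ implies

$$j\ge r,\qquad4\sqrt j\le e^{\kappa j/6},\qquad T\ge(1-\kappa/2)^2\,2L,\qquad T+1\le2L\le\frac{\xi j}{2r}\le\xi B.$$

Define $s$ by

$$\frac1s=e^{-\kappa/2}\sqrt{\frac ej}\ n^{-1/j}(a_1\cdots a_j)^{1/j},$$

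and let $\mathcal E\subset\mathbb R^j$ be the ellipsoid with semiaxes $sa_1,\dots,sa_j$. By Stirling's formula, the unit ball of $\mathbb R^j$ has volume at least $(2\pi e/j)^{j/2}/(2\sqrt j)$. Averaging over translations, we find a translate of $\Lambda$ whose number of points in $\mathcal E$ is at least

$$\frac{\operatorname{vol}\mathcal E}{(2\pi)^{j/2}\xi^{-B}}\ge\frac{\xi^B}{2\sqrt j}\,e^{\kappa j/2}\,n .$$

Select from these points greedily, each time discarding all points that differ from the selected one by a bad vector. By Lemma 8 and the choice of parameters, the number selected is at least

$$\frac{2n\,e^{\kappa j/2}}{4\sqrt j\,(4/\xi)^B\,e^{4\xi j}\,\xi^{-3\xi j}}\ge2n .$$

No two selected points differ by a bad vector.

Each selected point has the form $v=sAw$ with $w\in U$. For the kernel $k_A$, the corresponding function is $f_w(u)=\langle v,u\rangle/s$. By Lemma 9 these functions are $(\sqrt T/s,\tau)$-separated. Since $(1-\kappa/2)e^{-\kappa/2}\ge1-\kappa$, the proposition follows. ∎

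**Theorem 11 (Capacity of kernel machines)** *The following statements hold uniformly in $A$ and $n$.*

1. *If $\tau\to0$ and $\ln(1/\tau)=o(j_n(A))$, then*
$$\delta_{2n}(A;\tau)=(1+o(1))\sqrt{2\ln(1/\tau)}\ \Gamma_n(A).$$

2. *If $m\to\infty$, $\ln\ln2n=o(\ln m)$ and $\ln m=o(j_n(A))$, then*
$$\delta^m_{2n}(A)=(1+o(1))\sqrt{2\ln m}\ \Gamma_n(A).$$

**Proof** The upper bounds are Corollary 3. The lower bound in part 1 is Proposition 10 with $j=j_n(A)$.

For part 2, let $\tau=2\ln(2n)/m$. Given $2n$ functions that are $(\epsilon,\tau)$-separated under $P$, draw $m$ independent points from $P$. A given pair fails to differ by $\epsilon$ on this sample with probability at most $e^{-m\tau}=(2n)^{-2}$. There are fewer than $(2n)^2$ pairs, so some sample separates them all. Hence

$$\delta^m_{2n}(A)\ge\delta_{2n}\big(A;\,2\ln(2n)/m\big). \tag{17}$$

Under the hypotheses $\ln(1/\tau)\sim\ln m$, so part 1 applies. ∎

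**Remark 12 (Smaller samples)** The condition $\ln\ln2n=o(\ln m)$ can be dropped if any two functions are required to differ by $\epsilon$ at no fewer than $\ln2n$ sample points. Put $L:=\ln(m/\ln2n)$. The largest separation is then $(1+o(1))\sqrt{2L}\,\Gamma_n(A)$ whenever $L\to\infty$ and $L=o(j_n(A))$.

The upper bound is (15) with $\tau=\ln(2n)/m$. For the lower bound, repeat the sampling argument with $\tau=16\ln(2n)/m$. By Chernoff's inequality, a given pair is separated at fewer than $8\ln2n$ points with probability at most $(2n)^{-2}$.

## 7 Packing Numbers for Given Decay Rates

We now evaluate (1) for two families of scaling operators. In both propositions $n,m\to\infty$ with $\ln\ln n=o(\ln m)$. The calculations are in Appendix A.

**Proposition 13 (Polynomial decay)** *Let $a_j=j^{-\alpha}$ with $\alpha\ge0$. If $\ln m=o(\ln n)$, then*

$$\delta^m_{2n}(A)\sim\sqrt{2\ln m}\ \Big(\frac{\alpha+1/2}{\ln n}\Big)^{\alpha+1/2}.$$

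The gain of $1/2$ in the exponent appears as an upper bound in [17, Lemma 11]. Proposition 13 shows that it cannot be improved and supplies the constant for packings.

**Proposition 14 (Exponential–polynomial decay)** *Let $a_j=e^{-\alpha j^p}$ with $\alpha>0$ and $0<p<1$, and put*

$$j_*:=\Big(\frac{(p+1)\ln n}{\alpha p}\Big)^{1/(p+1)}.$$

*If $\ln m=o(j_*)$, then*

$$\delta^m_{2n}(A)\sim\sqrt{\frac{2e\ln m}{j_*}}\ e^{-\alpha j_*^p}.$$

## 8 Conclusions

In the range of Theorem 11, a scaling operator determines the worst-case separation of an SV class up to a factor $1+o(1)$. No argument that uses only the enclosing ellipsoid can improve Corollary 3 there. A particular kernel may have smaller packing numbers, since its feature map need not reach the directions used in Lemma 9.

### 8.1 Using the Bounds

**If only $k(x,x)\le1$ is known,** use Theorem 4.

**If a scaling operator is known,** use Corollary 3, or optimize (14) numerically over $\eta$ and $t$.

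**If the eigenvalues and $C_k$ are known,** use Corollary 6.

Each of these also bounds the covering number at the same $\epsilon$, and so can be inserted in the uniform convergence results of [17, Section 4].

### 8.2 Future Work

When $m$ is polynomial in $\ln n$ and a single sample point suffices to distinguish two functions, our bounds do not meet. The upper bound (15) contains $\ln m$, whereas the lower bound from (17) contains $\ln(m/\ln n)$. We expect the latter to be correct. One route would be a version of Theorem 1 for slabs that allows $\eta>1$.

At the other end, some restriction on $m$ is necessary. If $A$ is a projection of fixed rank, $n$ is fixed and $m\to\infty$, the question becomes that of packing Euclidean balls in a ball. It would be interesting to understand the transition, where $\ln m$ is comparable to the effective dimension.

## A Proofs of Results in Section 7

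By Theorem 11, it suffices to find the asymptotics of $\Gamma_n(A)$ and $j_n(A)$.

**Proof (Proposition 13)** Put $\beta=\alpha+1/2$ and write $j=x\ln n/\beta$. The $j$th term of (4) equals

$$\Big(\frac\beta{\ln n}\Big)^\beta\Big(\frac{e^{1-1/x}}x\Big)^\beta\Big(\frac j{e\,(j!)^{1/j}}\Big)^\alpha .$$

The last factor is at most one and tends to one as $j\to\infty$. The middle factor increases strictly to the value one at $x=1$ and decreases strictly afterwards. Hence $\Gamma_n(A)\sim(\beta/\ln n)^\beta$ and $j_n(A)\sim\ln n/\beta$. ∎

**Proof (Proposition 14)** Write $j=xj_*$. Comparing $\sum_{i\le j}i^p$ with the corresponding integral, we find that the $j$th term of (4) equals

$$\sqrt{\frac ej}\ \exp\Big(-\alpha j_*^p\,\frac{p/x+x^p}{p+1}-\rho_j\Big),\qquad0\le\rho_j\le\alpha j^{p-1}.$$

The fraction in the exponent decreases strictly to the value one at $x=1$ and increases strictly afterwards. At $j=\lceil j_*\rceil$ it is $1+O(j_*^{-2})$, so that term is asymptotic to $\sqrt{e/j_*}\,e^{-\alpha j_*^p}$.

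Fix $0<\zeta<1$. The terms with $|x-1|\le\zeta$ are at most $(1-\zeta)^{-1/2}$ times this quantity. The remaining terms are at most $\sqrt e\,e^{-(1+c)\alpha j_*^p}$ for some $c=c(\zeta,p)>0$, which is negligible. Letting $\zeta\to0$ gives $\Gamma_n(A)\sim\sqrt{e/j_*}\,e^{-\alpha j_*^p}$ and $j_n(A)\sim j_*$. ∎
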